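# Auditing Callback Typestates: Sound Learning with Merged Callbacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The typestate learner DroidStar copes with an uncontrollable environment by merging several callbacks into one symbol. A wrong merge is expected to show up as non-determinism. We ask what a learned typestate is worth when nothing shows up. We assume no fairness. We do assume a distinguisher bound $B$ for the merged system: any two states are told apart by some word of at most $B$ inputs, whichever callbacks fire.

A run without conflicts can return a typestate containing impossible traces. Excluding this deterministically, from the merged symbols alone, takes $2^{2^{\Theta(k^B)}}$ queries in the worst case, for a fixed number of outputs and $k$ inputs, with $k$ at least logarithmic in $B$. One merged transition is enough to force this cost.

Random spot checks remove the explosion if the environment cannot see future inputs. For a hypothesis with $n$ states and $c\ge1$ merged transitions, error probability $\eta\le 1/4$ is achieved with
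$$O\left(nk^{B+1}\left\lceil \frac{\log(1/\eta)}{\log(2nk/c)}\right\rceil\right)$$
expected queries. This is worst-case optimal up to a constant, even against a biased coin, whenever $n\ge\max\{6c,2B+2\}$, $k\ge4\log n+4$, and the bound is below a doubly exponential ceiling.

## 1 Introduction

A callback typestate records which methods a client may invoke on an object (callins) and which notifications it will receive (callbacks). Radhakrishna et al. [13] learn such typestates by testing, in a tool called DroidStar. Their central hypothesis is a *distinguisher bound*: any two states differ on an input word of length at most $B$. With $k$ inputs, it lets them check an $n$-state hypothesis with about $nk^{B+1}$ queries, however large the real class is.

**Merged callbacks.** The theorems of [13] require a deterministic class. A speech recognizer is not deterministic, since it ends with `onResults` or `onError` depending on the sound in the room. DroidStar lets the user merge the two into one symbol, and it stops if two runs on the same inputs disagree. Section 5.3 of [13] argues informally that this is safe, because a mistaken merge keeps producing disagreements. However, the tool asks finitely many queries, and the environment is not obliged to help. This raises a question.

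> If learning ends without a disagreement, is the learned typestate part of the real one? If not, how many queries does it take to make sure?

We cannot hope to find every behavior, as the environment may withhold a callback forever. We ask for *soundness*: every trace of the learned typestate, of any length, should be a trace of the merged system.

**Approach.** A merged callback hides which state was entered. Each query inspects that state with a single suffix, so one row of the learner's table can be assembled from several states. An environment that predicts the suffix can choose the state to suit it.

We therefore shuffle the tests and insert random checks that branch off just after merged callbacks. We show that a faulty system has one test that it can pass only by making a choice that some check would expose. The environment does not know when that test will come, so it must take the risk many times.

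**Results.** Suppose the merged system has distinguisher bound $B$, as defined in Section 3. Let $c$ count the transitions of the hypothesis that output a merged symbol. The cost of certifying soundness is as follows.

| Setting | Queries |
|---|---|
| $c=0$ | at most $nk^{B+1}$, deterministically |
| $c\ge1$, deterministic or zero-error tester | $2^{2^{\Theta(k^B)}}$ |
| $c\ge1$, environment sees each query in advance | $2^{2^{\Theta(k^B)}}$ |
| $c\ge1$, error $\eta\le1/4$, future inputs hidden | $\Theta\left(nk^{B+1}\left\lceil\frac{\log(1/\eta)}{\log(2nk/c)}\right\rceil\right)$ |

The lower bounds are worst-case over hypotheses and need $n\ge\max\{6c,2B+2\}$ and $k\ge4\log n+4$. The middle rows are for a fixed number of outputs. The last lower bound holds until it reaches $2^{2^{k^B/8}-1}$.

**Contributions.** (a) We show that DroidStar's algorithms can silently learn an unsound typestate. (b) We give an audit that restores soundness with high probability and needs no fairness. (c) We prove matching lower bounds in the range above. (d) We give a variant for state bounds, for hypotheses whose states can be told apart without running past a callback. The results are theoretical, and we report no implementation.

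## 2 Illustrative Example

Consider a class with callins `start` and `get` and initial state Idle.

| State | `start` | `get` | Callbacks |
|---|---|---|---|
| Idle | Busy | Idle | none |
| Busy | error | error | `onResults` to Ready, `onError` to Failed |
| Ready | error | Ready | none |
| Failed | Busy | error | none |

The user merges the two callbacks into `done`. The four states enable different sets of callins, so $B=1$ is a correct bound both before and after the merge.

Run the algorithms of [13] with $B=1$. The input `wait` asks for the next callback. The choice of callback affects only two queries:

- On `start wait get`, suppose the room is quiet. Then `onResults` fires and `get` succeeds.
- On `start wait start`, suppose the room is noisy. Then `onError` fires and `start` succeeds.

These answers do not conflict. Together they give `start wait` the same row as the empty word. The learner concludes that `done` returns to Idle, and the equivalence check passes.

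The result allows `start wait get start`. In the real class this sequence **always** raises an error. If a fair coin chooses the callback and each distinct query is executed once, this happens with probability $1/4$. A larger $B$ would catch this example, but Section 5 shows that the problem arises for every $B$.

## 3 The Typestate Certification Problem

### 3.1 Definitions

**Machines.** Fix a set $\Sigma$ of $k\ge2$ inputs and a finite set $O$ of at least two outputs. Logarithms are binary. A *machine* $S$ has finitely many states, an initial state $s_0$, and transitions $s\xrightarrow{i/o}s'$, at least one for each $s$ and $i$. We write $\mathrm{Out}(s,w)$ for the set of output words of runs from $s$ on $w$.

A *hypothesis* $H$ is a deterministic machine with $n$ states, all reachable. It has initial state $q_0$ and transition function $\delta$. For its states, $\mathrm{Out}(q,w)$ is a single word.

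**Typestates.** A callback typestate is a finite automaton over callins and callbacks, with at most one transition per state and symbol. We allow a state to enable several callbacks. Its *closure* [1, 13] is the following machine, whose inputs are the callins and `wait`.

- An enabled callin outputs $\lambda$ and follows its transition.
- A disabled callin outputs `err` and enters a sink, which answers `err` to every input.
- The input `wait` outputs an enabled callback and follows its transition. If there is none, it outputs `quiet` and stays in place.

*Merging* renames several callbacks to one output symbol. The tester sees only the new symbol.

**Soundness.** $H$ is *sound* for $S$ if $\mathrm{Out}(q_0,w)\in\mathrm{Out}(s_0,w)$ for all $w$.

$S$ *simulates* $H$ if some relation containing $(s_0,q_0)$ has the following property. For each related $(s,q)$ and each $i$, there is a transition $s\xrightarrow{i/\mathrm{Out}(q,i)}s'$ with $(s',\delta(q,i))$ related. Simulation implies soundness. Our audits certify simulation, and our lower bounds hold already for soundness.

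### 3.2 Assumptions and Problem Statement

As in [13], every query starts from $s_0$ and quiescence is observable. We replace determinism by three assumptions. Let $M\subseteq O$ be the known set of merged symbols.

**Assumption 1: Only merged symbols hide a choice.** If $o\notin M$, then for all $s$ and $i$ there is at most one transition $s\xrightarrow{i/o}s'$.

This holds for the closure of any typestate after merging. A state may still choose among visibly different callbacks.

**Assumption 2: The distinguisher bound is $B\ge 1$.** For any distinct states $s,t$ of $S$, some word $w$ with $|w|\le B$ has $\mathrm{Out}(s,w)\cap\mathrm{Out}(t,w)=\emptyset$.

For minimal deterministic machines this is the definition of [13]. It holds with $B=1$, under any merge, if distinct states of the typestate enable distinct sets of callins.

**Assumption 3: The environment does not see future inputs.** A *resolver* assigns a run to every input word, in such a way that the run on a prefix is a prefix of the run. Before each query, the environment chooses a resolver from $s_0$. Its choice may be random and may depend on the entire past, including the tester's past coin flips.

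This covers any adversary that receives the inputs one at a time. We also consider two other kinds of environment. A *memoryless* one chooses transitions independently with fixed probabilities. A *clairvoyant* one violates Assumption 3 by choosing its run after seeing the whole query. The formal membership oracle of [13] is allowed to be clairvoyant.

**Problem statement.** A *tester* for $H$ asks queries and then accepts or rejects. It must accept if all answers agree with $H$. Its *cost* is the expected number of queries in that case.

The tester has *error* $\eta$ if it accepts with probability at most $\eta$ for every environment and every $S$ that satisfies Assumptions 1 and 2 and for which $H$ is unsound. Environments obey Assumption 3 unless stated otherwise. We seek the least cost for a given error.

## 4 Certifying Callback Typestates Using Random Checks

### 4.1 From Faults to Critical Tests

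Choose a prefix-closed set of access words $R(q)$, one for each state of $H$. The *tests* are
$$T=\{R(q)\,i\,w : q \text{ a state},\ i\in\Sigma,\ w\in\Sigma^B\}.$$
Up to prefixes and optimizations, this is the suite used in [13].

A *site* is a word $R(q)\,i$ with $\mathrm{Out}(q,i)\in M$. There are $c$ sites. The *checks* are
$$C=\{xw : x\text{ a site},\ w\in\Sigma^B\}\subseteq T.$$
Thus $|T|=nk^{B+1}$ and $|C|=ck^B$. A resolver *passes* a word if its output on that word agrees with $H$, and *fails* it otherwise.

**Lemma 4.1.** *Suppose Assumptions 1 and 2 hold and $S$ does not simulate $H$. Then there is a test $t^*$ such that every resolver fails $t^*$ or fails some check.*

The point is that $t^*$ does not depend on the resolver.

*Proof.* Say that $s$ *matches* $q$ if $\mathrm{Out}(q,w)\in\mathrm{Out}(s,w)$ for all $w\in\Sigma^B$. Two states matching $q$ would share an output on every word of length at most $B$. Hence at most one state matches $q$. Call it $\varphi(q)$ if it exists.

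If $s_0$ does not match $q_0$, extend a witness word by one input to obtain $t^*$. Every resolver fails it. So assume $\varphi(q_0)=s_0$.

Call $(q,i)$ *realized* if $\varphi(q)$ and $\varphi(\delta(q,i))$ exist and $S$ has the transition
$$\varphi(q)\xrightarrow{i/\mathrm{Out}(q,i)}\varphi(\delta(q,i)).$$
If every pair were realized, $\varphi$ would give a simulation. Choose an unrealized $(q,i)$ with $R(q)$ shortest. All transitions along $R(q)$ are realized, so $\varphi(q)$ exists. Put $o=\mathrm{Out}(q,i)$ and $q'=\delta(q,i)$.

If $o\notin M$ and $\varphi(q)$ has an $i/o$-successor, that successor is unique and does not match $q'$. Let $w\in\Sigma^B$ witness this. In all other cases choose $w\in\Sigma^B$ arbitrarily. Set $t^*=R(q)\,i\,w$.

Suppose a resolver $\rho$ passes $t^*$ and all checks. For a site $x$, it uses the same run on $x$ in every check $xw'$. That run therefore ends in a state matching $\delta(q_0,x)$.

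By induction, the run of $\rho$ on each prefix $R(p)$ of $R(q)$ ends in $\varphi(p)$. For a step with merged output, this follows from the previous paragraph. For any other step, it follows from Assumption 1 and the fact that the step is realized.

Next, $\rho$ takes a transition $\varphi(q)\xrightarrow{i/o}s'$. If $o\in M$, then $s'$ matches $q'$, so $(q,i)$ is realized. If $o\notin M$, then $s'$ cannot produce $\mathrm{Out}(q',w)$, so $\rho$ fails $t^*$. Both cases are contradictions. ∎

**Corollary 4.2.** *Suppose Assumptions 1 and 2 hold and $c=0$. If each test has been answered once as in $H$, then $S$ simulates $H$. This holds even for a clairvoyant environment.*

*Proof.* There are no checks, and every run extends to a resolver. If $S$ did not simulate $H$, every run on $t^*$ would disagree with $H$. ∎

So visible non-determinism does not threaten soundness. The difficulty comes from merging.

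### 4.2 The Audit

Assume $c\ge1$. The parameter $\gamma>0$ is the average number of checks per test.

```
Algorithm 1: Audit(γ)
  U ← T
  while U is not empty:
      with probability 1/(1+γ): remove a uniformly random word y from U
      otherwise:                draw a uniformly random word y from C
      execute y on the system, bypassing any cache
      if the answer differs from that of H: reject
  accept
```

**Theorem 4.3.** *Under Assumptions 1–3, Audit$(\gamma)$ asks at most $(1+\gamma)nk^{B+1}$ queries in expectation. If $S$ does not simulate $H$, it accepts with probability at most $c/(\gamma nk)$. Consequently, for $0<\eta<1$, this probability can be reduced to $\eta$ at cost*
$$3nk^{B+1}\left\lceil\frac{\log(1/\eta)}{\log(2nk/c)}\right\rceil.$$

*Proof.* Each removal from $U$ takes $1+\gamma$ iterations in expectation, which gives the query bound.

Fix $t^*$ from Lemma 4.1. Put $\theta=1/(1+\gamma)$ and $A=|C|/\gamma$. Define a potential $\Phi$ as follows.

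- While $t^*\in U$ and the audit has not rejected, $\Phi=A/|U|$.
- If $t^*$ is removed from $U$ and passed, $\Phi$ becomes $1$ and stays there.
- If the audit rejects before that, $\Phi$ becomes $0$ and stays there.

Condition on the past and on the next resolver $\rho$. By Assumption 3, the next query still has the distribution given in the algorithm.

Suppose $t^*\in U$ and $|U|=m$. Removals of tests other than $t^*$ contribute at most $\theta A/m$ to the next expected potential. Indeed, for $m>1$ they have probability $\theta(m-1)/m$ and leave potential at most $A/(m-1)$. For $m=1$ there are none.

If $\rho$ fails $t^*$, the next expected potential is at most
$$\theta\frac Am+(1-\theta)\frac Am=\frac Am.$$
Otherwise $\rho$ fails some check, and the next expected potential is at most
$$\frac\theta m+\theta\frac Am+(1-\theta)\left(1-\frac1{|C|}\right)\frac Am=\frac Am,$$
because $(1-\theta)A/|C|=\theta$.

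Thus $\Phi$ is a bounded nonnegative supermartingale, and it almost surely freezes at $0$ or $1$. Acceptance requires the final value $1$. Its probability is at most the initial value $A/|T|=c/(\gamma nk)$.

This bound holds after any history, so it multiplies over repeated audits. Repeating Audit$(2)$ gives the last claim. ∎

For example, take $10$ states, $8$ inputs and one merged transition. Three runs of Audit$(1)$ cost six times the plain suite and give error below $2\cdot10^{-6}$.

**Remark (logging the original callbacks).** Suppose each merged symbol stands for at most $d$ callbacks, and the tester can see which one fired and alter the rest of its query. Then $nk^{B+1}+cdk^B$ deterministic queries suffice.

To see this, keep a list of the $k^B$ checks for every site and callback. If a test crosses a site on a callback whose list is nonempty, finish the query with the next check from that list, and retry the test later. The induction in Lemma 4.1 applies to undiverted runs. From $\varphi(p)$, a given callback has a unique successor, and an empty list shows that this successor matches. So $t^*$ cannot be completed and passed.

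This option is unavailable when the choice is carried by data that the tester does not record.

### 4.3 An Audit Using State Bounds

Assumption 2 can be traded for a state bound and a condition on $H$ alone. Call a nonempty finite set of words $W$ *plain* for $H$ if:

- each word of $W$ consists of callins, possibly followed by one `wait`; and
- any two states of $H$ differ on some word of $W$, even when all callbacks are identified with one another.

**Theorem 4.4.** *Let $S$ be the closure of a callback typestate, under any merge, with at most $n+e$ states, where $e\ge0$. Let $W$ be plain for $H$, and put $V=\Sigma^{\le e+1}W$. For each state $q$, ask $R(q)v$ for $\lceil|V|\ln(1/\eta)\rceil$ independent uniform words $v\in V$. Under Assumption 3, if $S$ does not simulate $H$, all answers agree with $H$ with probability at most $\eta$.*

*Proof.* Let $Z_0$ contain the pairs $(s,q)$ with $\mathrm{Out}(q,w)\in\mathrm{Out}(s,w)$ for all $w\in W$. The answer of $s$ to a word of $W$ is determined up to the name of a final callback. So each $s$ occurs in at most one pair, and $|Z_0|\le n+e$.

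Let $Z_{j+1}$ contain those $(s,q)\in Z_0$ such that, for every $i$, there is a transition $s\xrightarrow{i/\mathrm{Out}(q,i)}s'$ with $(s',\delta(q,i))\in Z_j$. These sets decrease. By induction on $j$, if a resolver from $s$ answers all of $\Sigma^{\le j}W$ as $q$ does, then $(s,q)\in Z_j$.

Suppose $Z_{e+1}$ contains $(s_0,q_0)$ and mentions every state of $H$. Then
$$n\le|Z_{e+1}|\le\dots\le|Z_0|\le n+e.$$
Two consecutive sets coincide, so $Z_{e+1}$ is a fixed point and hence a simulation. This is excluded.

Therefore either $(s_0,q_0)\notin Z_{e+1}$, or some state is not mentioned. In both cases there is a fixed $q$ such that every resolver from $s_0$ fails some word of $R(q)V$. Each sample for that $q$ fails with conditional probability at least $1/|V|$, and the claim follows. ∎

This is the W-method suite [4, 17], sampled with replacement.

### 4.4 Putting It All Together

A *conflict* is a pair of answers that differ on a common input prefix. The learner below stops and reports any conflict it sees. The *row* of a word $u$ is the table of answers observed after $u$ on the suffixes in $\Sigma^B$.

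1. Start with $R=\{\varepsilon\}$. For each $u\in R$ and $i\in\Sigma$, ask all words of $ui\Sigma^B$. Add $ui$ to $R$ if its row is new. The row of $\varepsilon$ is read from prefixes of the first queries.
2. Build $H$ with states $R$. On input $i$, state $u$ emits the observed output and moves to the representative with the row of $ui$.
3. If $c\ge1$, run the repeated audit of Theorem 4.3. Return $H$ if no conflict has appeared.

**Theorem 4.5.** *Under Assumptions 1–3, the learner halts almost surely with a conflict or a hypothesis. It returns a hypothesis that $S$ does not simulate with probability at most $\eta$. If $S$ is deterministic, it always returns a hypothesis equivalent to $S$. If Step 1 finds $n$ rows, it uses $nk^{B+1}$ queries in addition to the audit.*

*Proof.* There are finitely many possible rows, so Step 1 ends, having asked exactly the tests of $H$.

Suppose there is no conflict. Then the row of $u\in R$ on $iw$, for $|w|<B$, is the output of the transition $(u,i)$ followed by the row of $ui$ on $w$. By induction on the suffix length, $H$ reproduces all rows. Since $R$ is prefix-closed, $H$ agrees with every answer of Step 1.

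The audit only repeats tests, so any rejection exhibits a conflict. The error bound follows from Theorem 4.3, conditioned on Step 1, or from Corollary 4.2 if $c=0$.

A deterministic $S$ causes no conflict and satisfies Assumption 1 with $M=\emptyset$. Corollary 4.2 then gives simulation, which for deterministic machines is equivalence. ∎

## 5 Lower Bounds for Merged Callbacks

**Theorem 5.1.** *Let $B,c\ge1$, $n\ge\max\{6c,2B+2\}$ and $k\ge4\log n+4$. Put $D=2^{2^{k^B/8}-1}$. There is a typestate closure $H$ with between $n/6$ and $n$ states, $k$ inputs, $c$ merged transitions and distinguisher bound $B$, for which the following hold.*

*(a) Every tester with error $0<\eta\le1/4$ against memoryless environments has cost at least*
$$\min\left\{D,\ \frac{nk^{B+1}}{3072}\max\left\{1,\frac{\log(1/\eta)}{\log(2nk/c)}\right\}\right\}.$$

*(b) A tester has cost at least $D$ if it has error zero, or is deterministic with error below one, or has error at most $1/4$ against clairvoyant environments.*

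*Both parts hold even if $S$ is known to be the closure of a typestate with three callbacks, two of which are merged.*

The construction hides a combination lock behind a merged callback. Assumption 2 forces the states of the lock to look different from one another, which would normally expose it. We use two copies of the lock and let the environment enter the one whose differences the query does not inspect.

### 5.1 The Hypothesis

Put $a=\lfloor(k-1)/4\rfloor$. Then $a\ge k/8$ and $a\ge\log n>2$. Choose four disjoint sets of $a$ callins: *moves*, *names*, and two sets of *probes* $P_0,P_1$. The callbacks are `tick`, `left` and `right`. The last two are merged into `done`. A run is *live* if it outputs neither `err` nor `quiet`.

**Tails.** For a nonempty prefix-closed $E\subseteq\Sigma^{\le B-1}$, define a *tail state* $[E]$. It enables an input $i$ exactly when $i\in E$, and then moves to $[\{w:iw\in E\}]$. An enabled `wait` emits `tick`. The live words of $[E]$ are exactly $E$. We keep only reachable tail states.

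**Skeleton.** Put $\ell=\lfloor n/(6c)\rfloor\ge n/(12c)$. The skeleton has three layers.

1. A full binary tree, navigated by two fixed moves, is rooted at the initial state. Its $c$ leaves are called *gates*.
2. Each gate emits `left` and enters the root of its own *lower tree*. This is a full binary tree with $\ell$ leaves, navigated in the same way.
3. Every move from a leaf of a lower tree enters a common *hub*. Every move loops at the hub.

Each skeleton state enables all probes, which lead to $[\Sigma^{\le B-1}]$. It also enables a subset of the names, which lead to $[\{\varepsilon\}]$. Nothing else is enabled.

The skeleton has $c(2\ell+1)$ states, a number between $n/6$ and $n/2$. Since $2^a\ge n$, we can give different skeleton states different subsets of names. There are also $B$ tail states and the sink, so $H$ has at most $n$ states.

### 5.2 The Faulty Systems

Put
$$W_b=P_b\Sigma^{B-1},\qquad K=|W_b|=ak^{B-1},\qquad L=2^K.$$
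Then $2^{L-1}\ge D$.

A *copy* of a skeleton state has the same enabled moves and names, and a set of *marks* $Y\subseteq W_0\cup W_1$. Its probe $p$ leads to
$$[\Sigma^{\le B-1}\setminus\{w:pw\in Y\}],$$
and is disabled if this set is empty. Thus a word of $W_0\cup W_1$ is live from the copy exactly when it is unmarked. Original states count as copies with no marks.

Choose the following independently and uniformly:

- one of the $c\ell$ leaves of the lower trees;
- a *key* $x_1\dots x_L$ of moves;
- for each $b\in\{0,1\}$, a numbering $w^b_0,\dots,w^b_{K-1}$ of $W_b$.

Let $v_0,\dots,v_d$ be the path to the chosen leaf within its lower tree. Obtain $S$ from $H$ by the following changes.

**Two sides.** Add copies $v'_0,\dots,v'_d$, each with the single mark $w^1_0$, and connect them by the moves of the path. The gate above $v_0$ now also emits `right`, which leads to $v'_0$. Call the choice `left` *side 0* and the choice `right` *side 1*.

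**Two locks.** For $b\in\{0,1\}$ and $1\le j<L$, add a copy $h^b_j$ of the hub. It has mark $w^b_t$ exactly when bit $t$ of $j$ is $1$. These mark sets are nonempty and distinct, and $h^b_j$ has at most $j$ marks.

**A trap.** Add one more copy $h^0_L=h^1_L$ of the hub, with all of $W_0\cup W_1$ marked.

**The key.** The move $x_1$ leads from $v_d$ to $h^0_1$, and from $v'_d$ to $h^1_1$. The move $x_{j+1}$ leads from $h^b_j$ to $h^b_{j+1}$. All remaining moves lead to the same original states as in $H$.

**Lemma 5.2.** *$H$ and every such $S$ have distinguisher bound $B$, and $H$ is unsound for $S$.*

*Proof.* We separate each kind of pair.

- The sink is separated from every other state by `wait`.
- Two tail states are separated by a word that is live in only one of them.
- Every skeleton state or copy has a word of length $B$ on which all runs are live: follow enabled moves, and use `wait` at a gate. No tail state has such a word.
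- Copies of different skeleton states are separated by a name.
- Distinct copies of the same state have different marks. A word marked in only one of them separates them, since both runs on it are deterministic.

For unsoundness, go to the chosen leaf, enter the key, and apply a word of $W_0$ consisting of callins. This is live in $H$. On either side of $S$ it reaches the trap and ends in `err`. ∎

### 5.3 Proof of Theorem 5.1

**One query.** Fix a query $y$. Its run in $H$ crosses at most one gate and leaves the skeleton at most once. Until it leaves, the run in $S$ is at a copy of the current state of $H$.

The answers can differ only if $y$ leaves by a probe, and the $B$ inputs starting there form a word $w$ marked in the current state of $S$. The point of departure and the word $w$ depend only on $y$ and $H$.

Call $y$ *trapped* if this happens at the trap. Call it a *$b$-hit* if it happens on side $b$ at another state. A $b$-hit has $w\in W_b$, so no query is both a 0-hit and a 1-hit.

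Put $\tau=c\ell aK$ and $\pi=1/(\ell a)\le1/2$. Over the choice of $S$,
$$\Pr[\text{trapped}]\le2^{-L},\qquad \Pr[\text{0-hit}]\le\frac1\tau,\qquad \Pr[\text{1-hit}]\le\frac1{\pi\tau}.\tag{1}$$

The first bound holds because a trapped query must spell the key. For the other two, consider where $y$ leaves the skeleton.

- If it leaves from the upper tree, it is not a hit.
- If it leaves from a lower tree, it is not a 0-hit. A 1-hit needs the chosen gate and $w=w^1_0$, which has probability at most $1/(cK)=1/(\pi\tau)$.
- If it leaves from the hub, $j$ moves after a leaf, a $b$-hit needs the chosen leaf, the first $j$ letters of the key, and one of at most $j$ marks. Since $j\le a^{j-1}$, this has probability at most
$$\frac1{c\ell}\cdot a^{-j}\cdot\frac jK\le\frac1\tau.$$

**Many queries.** Take a tester of cost $m$. If $m>2^{L-1}$, both parts hold, so assume $m\le2^{L-1}$.

The tester's coins determine the list of queries it asks when all answers agree with $H$. This list is independent of $S$. The tester accepts whenever all these queries are answered as in $H$.

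Let $G$ be the event that the list has no trapped query. Let $\alpha$ and $\beta$ count its 0-hits and 1-hits, with multiplicity. By (1), over the coins and $S$,
$$\Pr[G]\ge\tfrac12,\qquad \mathbb E\alpha\le\frac m\tau,\qquad \mathbb E[\pi\beta]\le\frac m\tau.$$
Any lower bound on the acceptance probability averaged over $S$ also holds for some fixed $S$.

**Part (a).** First let the environment always choose side 0. The tester accepts with probability at least $1/2-m/\tau$. Since $\eta\le1/4$, we get $m\ge\tau/4$.

Now let the environment choose side 1 with probability $\pi$, independently in each query. Fix $S$ and a list for which $G$ holds. Using $1-\pi\ge4^{-\pi}$, all answers agree with $H$ with probability at least
$$\pi^\alpha(1-\pi)^\beta\ge2^{-X},\qquad X=\alpha\log(1/\pi)+2\pi\beta.$$
We have $\mathbb E[X\mid G]\le2\,\mathbb EX\le(2m/\tau)\log(4\ell a)$. Jensen's inequality gives
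$$\eta\ \ge\ \tfrac12\,(4\ell a)^{-2m/\tau}.\tag{2}$$
Since $\log(1/\eta)-1\ge\frac12\log(1/\eta)$, it follows that
$$m\ge\frac\tau4\cdot\frac{\log(1/\eta)}{\log(4\ell a)}.$$
Finally, $4\ell a\le2nk/c$ and $\tau=c\ell a^2k^{B-1}\ge nk^{B+1}/768$. This proves (a).

**Part (b).** We show that each kind of tester contradicts $m\le2^{L-1}$. Inequality (2) rules out error zero.

On $G$, a clairvoyant environment can choose for each query a side that the query does not hit. The tester then accepts, so its error is at least $1/2$.

For a deterministic tester the list is fixed, and $G$ holds for some $S$. An environment can replay the required sequence of sides without looking at any input. The tester then accepts with certainty. ∎

### 5.4 The Doubly Exponential Ceiling

**Proposition 5.3.** *Every hypothesis has a deterministic tester with error zero and cost $2^{2^{O(k^B\log|O|)}}$, even against clairvoyant environments.*

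*Proof.* Let $S$ satisfy Assumption 2, and fix one resolver from each state. Its outputs label the at most $2k^B$ edges of the input tree of depth $B$. Distinct states give distinct labelings, so $S$ has at most $N=|O|^{2k^B}$ states.

Up to isomorphism there are at most $N2^{k|O|N^2}$ such machines. For each one for which $H$ is unsound, ask a word on which it cannot produce the answer of $H$. ∎

The systems of Theorem 5.1 use five outputs, so this matches part (b) up to a constant in the top exponent. Theorem 4.3 matches part (a), below $D$, up to a constant factor. In that range, an environment that adapts to the entire history is no more costly than a biased coin.

## 6 Related Work

The closest work is DroidStar [13], which supplies the distinguisher bound, the suite $T$ and the practice of merging. Its theorems concern deterministic interfaces, and our counterexample does not affect them. Identifying states by their behavior to a bounded depth goes back to Trakhtenbrot and Barzdin [15], and Step 1 of our learner is this classical procedure. Assumption 2 is a bounded form of the standard separability relation [14].

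Testing and learning of non-deterministic systems usually assume that enough repetitions of a query reveal all its possible answers [5, 10]. Volpato and Tretmans [18] learn approximate models related to the system by refinement. Howar et al. [7] refine an abstraction once it is seen to cause non-determinism. Ferreira et al. [6] recover from observed conflicts and explicitly leave adversarial changes aside. Our question concerns runs in which no conflict is observed. We know of no earlier tight query bounds for certifying such runs without fairness.

The W-method [4, 17] and the larger fault domains of Vaandrager and Melse [16] concern deterministic implementations. Yannakakis and Lee [19] use randomization to test such implementations. Alur et al. [2] treat state identification for a known non-deterministic machine as a game. In our setting the machine is unknown, and randomization reduces a doubly exponential cost to a polynomial in $n$ and $k^B$.

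Three ideas come from elsewhere. The combination lock is Moore's [11]. Assembling a row from several states resembles the collusion attacks on fingerprinting codes studied by Boneh and Shaw [3]. Hiding real work among random checks is cut-and-choose, and a similar logarithmic saving from batching is known in secure computation [9, 12]. Sampling from a test suite as an equivalence check is itself standard [8]. What the audit adds is Lemma 4.1, which identifies the few places that need checking, and a guarantee against an adaptive environment.

## 7 Conclusion

When callbacks are merged, the absence of conflicts does not make a learned typestate sound. Under a distinguisher bound, a deterministic guarantee from the merged symbols can cost doubly exponentially many queries. If the environment cannot see future inputs, shuffled tests with random checks give an error of at most $c/(2nk)$ for three times the cost of the original suite. Repeating them is optimal in the range of Theorem 5.1.

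The audit certifies that the learned behavior exists. It cannot exclude further behavior that the environment never shows. We leave open the optimal cost when the number of inputs is much smaller than $\log n$.
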